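# The Sample Size Needed for Counterfactual Reasoning with Interval Observations in Gaussian Linear Structural Equation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a Gaussian linear structural equation model holds, and that $k$ variables of a unit are known to lie in given intervals. Cai and Kuroki (2005) gave formulas for the counterfactual mean and variance of the unit's response. This paper determines how many units from the whole population are needed to evaluate these formulas. Let the total effect be known, and let the intervals lie within a known squared Mahalanobis distance $m$ of the population mean. For large $k$ and relative accuracy $e^{-(k+m)}\le\varepsilon\le1/2$, the worst-case sample size is of exact order $(k+m)(\log k+\varepsilon^{-2})$. The factor $\log k$ does not arise for point observations. With fewer than $c(k+m)\log k$ units, for a constant $c>0$, no estimator can guarantee the variance even within a factor $k^{1/4}$. The bound is attained by a new estimator, which applies to every convex observation set, however improbable. By contrast, when $m\ge k$, plugging in the sample mean and covariance matrix can fail at sample sizes of order $m\sqrt k$.

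## 1 INTRODUCTION

What is known about an individual often comes in the form of intervals. An example is the question "this patient had every laboratory value above its reference level; how would she have responded to a different dose?" Questions of the same form arise in quality control, where gauges record only whether limits were exceeded.

Balke and Pearl (1995) evaluated counterfactual queries in Gaussian linear models given point observations. Cai and Kuroki (2005) extended the evaluation to interval observations and conditional plans, and Kuroki (2017) to disjunctive knowledge. Their formulas take as inputs the total effect and the moments of the subpopulation that agrees with the observations. These moments can be calculated (Tallis, 1961), and counterfactuals can be simulated (Karvanen et al., 2023), when the model parameters are given. In practice the parameters are unknown. Moreover, the subpopulation defined by $k$ intervals typically has probability exponentially small in $k$, so a sample contains none of its members.

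Related estimation problems have been studied in statistics. Learning a $k$-dimensional normal distribution in total variation takes order $k^2$ units, although order $k$ units suffice to enlarge a sample by one artificial unit (Axelrod et al., 2022). Koltchinskii and Zhilova (2021) treated functionals of a normal distribution under smoothness assumptions. Cui and Liu (2025) reduced the bias of conditional sampling when the prior is known only through samples. We know of no earlier determination of the sample size needed for conditioning on an arbitrary box.

In this paper, we find that sample size up to a constant factor, for large $k$ and a known total effect. Take a fixed accuracy, and boxes within squared Mahalanobis distance $k$ of the mean, which is the distance of a typical unit. First, we prove that order $k\log k$ units are necessary, even if the path diagram is known and the box contains the mean. For point observations, order $k$ units suffice. Second, we construct an estimator that attains order $k\log k$ without using the diagram. Third, we give an example in which direct substitution into the formulas still fails with order $k^{3/2}$ units. Direct substitution can therefore be improved by a polynomial factor, but interval observations cannot be made as cheap as point observations.

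## 2 MODEL AND NOTATION

### 2.1 THE ESTIMATION PROBLEM

We consider a linear structural equation model on a directed acyclic graph with normal disturbances. The observed variables have a positive definite covariance matrix. They include a treatment $X$, a response $Y$ that is a descendant of $X$, and nondescendants $W$ of $X$. Let $\tau_{yx}$ be the total effect of $X$ on $Y$. A plan $X=x_0+aW$ leaves $W$ and the disturbances unchanged, so the counterfactual response is

$$Y^*=Y+\tau_{yx}(x_0+aW-X).\tag{1}$$

The actual observation is $R\in B$, where $R$ is a vector of observed variables and $B$ is a nonempty closed convex set. For interval observations, $B$ is a box, that is, a product of closed intervals. Half-lines and single points are allowed. If $B$ has empty interior, conditioning means restricting the density to $B$ within its affine hull.

We write $\mu_{y^*}$ and $\sigma_{y^*y^*}$ for the mean and variance of $Y^*$ given $R\in B$. These are the quantities evaluated by Cai and Kuroki (2005, Section 3.3).

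**DEFINITION 1 (REMOTENESS)**

The remoteness of $B$ is $\min_{r\in B}(r-\mu_r)^\top\Sigma_{rr}^{-1}(r-\mu_r)$, where $\mu_r$ and $\Sigma_{rr}$ are the population mean and covariance matrix of $R$. □

**DEFINITION 2 (REQUIRED SAMPLE SIZE)**

The data are $N$ independent units from the whole population. An estimator may be randomized, and is given the diagram, $\tau_{yx}$, the plan, $B$, $m$ and $\varepsilon$. Let $N(k,m,\varepsilon)$ be the least $N$ such that, for every such specification with a box of at most $k$ intervals, some estimator satisfies

$$|\hat\mu-\mu_{y^*}|\le\varepsilon\sqrt{\sigma_{y^*y^*}},\qquad|\hat\sigma-\sigma_{y^*y^*}|\le\varepsilon\,\sigma_{y^*y^*}\tag{2}$$

with probability at least $2/3$, at all parameter values with the given total effect and remoteness at most $m$. □

### 2.2 KNOWN INEQUALITIES

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the operator norm and $\preceq$ for the positive semidefinite order. Total variation distance, relative entropy and quadratic Wasserstein distance are denoted by TV, KL and $W_2$.

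A distribution $P$ on a convex subset of $\mathbb R^d$ is *$\kappa$-strongly log-concave* if it has density $e^{-\Psi}$ with $\Psi(u)-\kappa|u|^2/2$ convex. We use the following standard facts about such $P$ (Borell, 1974; Brascamp and Lieb, 1976; Bobkov and Ledoux, 2000).

**(F1)** The projection of $P$ on a unit vector is $\kappa$-strongly log-concave and has variance at most $1/\kappa$. Its standardized fourth moment is at most $C$.

**(F2)** If $u^*$ is the mode, then $E|u-u^*|^2\le d/\kappa$, and $P(|u-u^*|>\sqrt{d/\kappa}+t)\le e^{-\kappa t^2/2}$ for $t\ge0$. The first bound follows by integration by parts along rays from $u^*$.

**(F3)** $W_2^2(\nu,P)\le2\kappa^{-1}\mathrm{KL}(\nu\|P)\le\kappa^{-2}E_\nu|\nabla\log(d\nu/dP)|^2$.

We also use a bound for random matrices (Davidson and Szarek, 2001).

**(F4)** All singular values of an $n\times d$ standard normal matrix, $n\ge d$, lie within $\sqrt d+t$ of $\sqrt n$, except with probability at most $2e^{-t^2/2}$.

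Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\lambda=\phi/\Phi$ and $h(\theta)=\theta+\lambda(\theta)$. A $N(\theta,1)$ variable conditioned to be nonnegative has mean $h(\theta)$ and variance $h'(\theta)\in(0,1)$. In particular, $-1<\lambda'<0$.

## 3 SAMPLE SIZE ANALYSIS

### 3.1 LOWER BOUND FOR ALL ESTIMATORS

In this section, $k$ is large and $p=\lfloor k/18\rfloor$. We construct two priors on $p$ path coefficients that the data cannot distinguish, but that give very different counterfactual distributions. This method is standard for additive functionals (Ibragimov et al., 1987; Cai and Low, 2011). It succeeds here because $\Phi$ has complex zeros.

#### 3.1.1 TWO PRIORS

Let $g(\theta)$ be either $h(\theta)$ or $\theta\lambda(\theta)$. Put

$$\bar g=\int g\phi,\qquad F(\omega)=\int g(\theta)\phi(\theta)e^{i\omega\theta}\,d\theta .$$

We first show that $F$ does not decay faster than exponentially.

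The entire function $\Phi$ has order at most two. If it had no zero, Hadamard's theorem would make $\log\Phi$ a polynomial. This is impossible, since $\log\Phi$ is nonconstant and tends to $0$ at $+\infty$. The zeros are nonreal, occur in conjugate pairs, and are simple because $\Phi'=\phi$.

Uniformly in any horizontal strip, $\Phi(z)\to1$ as $\mathrm{Re}\,z\to+\infty$, and $\Phi(z)\sim-\phi(z)/z$ as $\mathrm{Re}\,z\to-\infty$. Hence each strip contains finitely many zeros, and $g$ grows at most polynomially at its ends.

Let $z_j=a_j+ib$ be the zeros with the least positive imaginary part $b$. Moving the contour slightly above them gives, for some $b'>b$,

$$F(\omega)=e^{-b\omega}\sum_jc_je^{ia_j\omega}+O(e^{-b'\omega})\qquad(\omega\to\infty).$$

Here $c_j$ equals $2\pi i\phi(z_j)$ or $2\pi iz_j\phi(z_j)$, and is not zero. The average of $|\sum_jc_je^{ia_j\omega}|^2$ over any interval of length $\ell$ is $\sum_j|c_j|^2+O(1/\ell)$. We can therefore choose $\omega$ such that

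$$\frac{\log p}{8b}\le\omega\le\frac{\log p}{8b}+C,\qquad|F(\omega)|\ge cp^{-1/8}.\tag{3}$$

Let $\gamma=\arg F(\omega)$ and

$$\zeta(\theta)=\tfrac12\{\cos(\omega\theta-\gamma)-e^{-\omega^2/2}\cos\gamma\}.$$

Then $|\zeta|\le1$ and $\int\zeta\phi=0$. Under the prior $\Pi_\pm$, let $\theta_1,\dots,\theta_p$ be independent with density $(1\pm\zeta)\phi$. We have

$$\int g\zeta\phi=\tfrac12|F(\omega)|+O(e^{-\omega^2/2})\ge cp^{-1/8},\qquad\int\theta^2\zeta\phi\to0 .$$

The variances of $g(\theta_i)$ and $\theta_i^2$ are bounded. Put $\Delta=p^{-1/2}\sum_i\{g(\theta_i)-\bar g\}$. By Chebyshev's inequality, with $\Pi_\pm$-probability tending to one,

$$\pm\Delta\ge p^{1/3},\qquad\sum_i\theta_i^2\le2p.\tag{4}$$

#### 3.1.2 TWO PATH DIAGRAMS

All disturbances below are independent and standard normal. We use one simple observation. Suppose that $Q$ is a 1-strongly log-concave variable $Q_0$ plus an independent standard normal variable. Then its log-density $\psi$ satisfies

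$$-\psi''(q)=1-\mathrm{var}(Q_0\mid Q=q)\in[1/2,1].\tag{5}$$

The identity follows by differentiation, and the range follows from (F1).

**Diagram 1, used when $m\ge k$.** Take $g=h$, $z=\sqrt{m/2}$ and $w=\sqrt p\,\bar g>0$. The equations and observations are

$$Z=\epsilon_z,\qquad U_i=\frac{\theta_i}{z}Z+\epsilon_i\quad(i\le p),\qquad Q=p^{-1/2}\sum_iU_i+\epsilon_q,$$

$$Z=z,\qquad U_i\ge0\quad(i\le p),\qquad Q\le w.$$

Under (4), the point $Z=z$, $U=0$, $Q=0$ shows that the remoteness is at most $z^2+2p\le m$.

Let $\psi$ be the log-density of $Q$ given all the observations except $Q\le w$. It satisfies (5). The corresponding mean is $w+\Delta$, and by (F2) the mode is within $\sqrt2$ of the mean. Hence $\pm\psi'(w)\ge(p^{1/3}-\sqrt2)/2$.

**Diagram 2, used when $m<k$.** Take $g(\theta)=\theta\lambda(\theta)$. With $w=z>0$ chosen below, the equations and observations are

$$Z_j=\epsilon_{z_j}\quad(j\le16p),\qquad Q=(16p)^{-1/2}\sum_jZ_j+\epsilon_q,\qquad U_i=\frac{\theta_i}{z}Q+\epsilon_i\quad(i\le p),$$

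$$Z_j\ge0\quad(j\le16p),\qquad U_i\ge0\quad(i\le p),\qquad Q\le w.$$

There are $17p+1\le k$ intervals, and the remoteness is zero.

Let $\psi_0$ be the log-density of $Q$ given only that all $Z_j\ge0$. It satisfies (5), and its mode is $q_0=\sqrt{32p/\pi}+O(1)$. The function $q\psi_0'(q)$ vanishes at $q_0$, and at $q_0/2$ it is at least $q_0^2/8>p$. Since $\bar g=\int\lambda'\phi\in(-1,0)$, we can choose $z\in[q_0/2,q_0]$ with $z\psi_0'(z)=-p\bar g$. This $z$ does not depend on $\theta$, and $2p\le z^2\le11p$.

The log-density of $Q$ given all the observations except $Q\le w$ is

$$\psi(q)=\psi_0(q)+\sum_i\log\Phi(\theta_iq/z)+\text{constant}.$$

Thus $\psi'(w)=\sqrt p\,\Delta/z$ and $1/2\le-\psi''\le1+\sum_i\theta_i^2/z^2$.

**The counterfactual distributions.** Put $\eta=p^{1/3}/4$. In both diagrams $z^2\ge(k+m)/20$, and (4) implies

$$1/2\le-\psi''\le2,\qquad\pm\psi'(w)\ge\eta.$$

Complete each diagram by $X=\epsilon_x$ and $Y=X+Q+\epsilon_y/\eta$. Take the plan $X=0$, so that $Y^*=Q+\epsilon_y/\eta$.

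With the plus sign, the log-density of $w-Q$ given all the observations has derivative at most $-\eta$ on $[0,\infty)$. So $w-Q$ is stochastically smaller than an exponential variable of rate $\eta$, and

$$\mu_{y^*}\ge w-1/\eta,\qquad\sigma_{y^*y^*}\le3/\eta^2.\tag{6}$$

With the minus sign, the mode of $\psi$ is at most $w-\eta/2$. By (F2), the event $Q\le w$ has probability at least $2/3$ under $e^\psi$. Also, $-\psi''\le2$ gives $e^\psi\le\pi^{-1/2}$. The density after truncation is therefore at most $1$, which forces its variance to be at least $1/12$. Truncation from above lowers the mean, so (F1) and (F2) give

$$\mu_{y^*}\le w-\eta/2+\sqrt2,\qquad1/12\le\sigma_{y^*y^*}\le3.\tag{7}$$

#### 3.1.3 INFORMATION IN THE DATA

In either diagram, $\theta$ enters only the equations of the $U_i$. These variables have one common parent, with mean zero and variance at most $2$. Let $t$ be $z^2$ divided by the sum of squares of this parent in the sample. Let $\hat\theta_i$ be the least squares estimate of $\theta_i$, without an intercept.

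The pair $(t,\hat\theta)$ is sufficient, and the law of $t$ does not depend on $\theta$. Given $t$ and $\theta$, the $\hat\theta_i$ are independent $N(\theta_i,t)$ variables.

Under $\Pi_\pm$ and given $t$, the density of $\hat\theta_i$ relative to $N(0,1+t)$ is $1\pm E_0\{\zeta(\theta_i)\mid\hat\theta_i\}$, where $E_0$ refers to the prior $\phi$. The posterior for that prior is normal with variance $t/(1+t)$. Hence

$$|E_0\{\zeta(\theta_i)\mid\hat\theta_i\}|^2\le\exp\{-\omega^2t/(1+t)\}.\tag{8}$$

Suppose that $N\le c_1z^2\log p$. By Markov's inequality, $t\ge1/(40c_1\log p)$ with probability at least $19/20$. If $c_1$ is small enough, (3) then makes (8) at most $p^{-2}$ for large $p$. In that case, each of the two laws of $\hat\theta$ has chi-square divergence at most $(1+p^{-2})^p-1=o(1)$ from $N(0,(1+t)I)$.

The two laws of the data are thus within total variation $1/20+o(1)$. No test between them has average success probability above $21/40+o(1)$. On the other hand, the means in (6) and (7) differ by at least $ck^{1/3}$, and the variances differ by a factor of at least $ck^{2/3}$. Even a single draw of $Y^*$, compared with $w-1$, reveals the sign with probability tending to one.

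It remains to find the dependence on $\varepsilon$. Let $Z_1,\dots,Z_k$ and $X$ be independent standard normal variables, and let

$$Y=X\pm\beta k^{-1/2}\sum_jZ_j+\epsilon_y,\qquad\beta=4\varepsilon/\sqrt{k+m}\le1.$$

Observe $Z_j\ge\sqrt{m/k}$ for all $j$, so that the remoteness is $m$. The conditional mean of $k^{-1/2}\sum_jZ_j$ is at least

$$\max(\sqrt m,\sqrt{2k/\pi})\ge\tfrac12\sqrt{k+m}.$$

Under the plan $X=0$, the two values of $\mu_{y^*}$ differ by at least $4\varepsilon$, while $\sigma_{y^*y^*}\le2$. So (2) identifies the sign. The relative entropy between the two samples is $2N\beta^2$, and Pinsker's inequality requires it to be at least $2/9$. Hence $N\ge(k+m)/(144\varepsilon^2)$. We have proved the following.

**THEOREM 1**

There are absolute constants $c>0$ and $k_0$ such that, for all $k\ge k_0$ and $m\ge0$, some diagram, plan and box of at most $k$ intervals have the following property. If $N\le c(k+m)\log k$, then no procedure can do any one of the following at all parameter values with $\tau_{yx}=1$ and remoteness at most $m$:

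1. estimate $\sigma_{y^*y^*}$ within a factor $k^{1/4}$, with probability $2/3$;
2. estimate $\mu_{y^*}$ within $k^{1/4}\sqrt{\sigma_{y^*y^*}}$, with probability $2/3$;
3. output a number whose law is within total variation $1/3$ of the counterfactual distribution.

Furthermore, $N(k,m,\varepsilon)\ge c(k+m)(\log k+\varepsilon^{-2})$ for $0<\varepsilon\le1/2$. □

### 3.2 AN ESTIMATOR THAT ATTAINS THE BOUND

Let $D$ be a nondegenerate $d$-dimensional normal vector that includes $R$ and is available for every sampled unit. Let $K\subset\mathbb R^d$ be the convex set defined by $R\in B$, and let $P$ be the law of $D$ given $D\in K$. We assume that the remoteness is at most $m$.

Fix $M\ge m+d$. Divide the data into batches of $n=\lceil AM\rceil$ units, where $A$ is a large absolute constant. Until $A$ is fixed in Section 3.2.3, the constants $c$ and $C$ do not depend on it. Put $\alpha=(n-d-2)/2$.

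#### 3.2.1 THE POOLING CHAIN

We keep one artificial unit in $K$. At each step we pool it with a new batch, and then redraw it given the pooled sufficient statistic.

**Start.** Let $\bar D$ and $\hat\Sigma$ be the mean and unbiased covariance matrix of the first batch. Let $\xi_0$ minimize $(u-\bar D)^\top\hat\Sigma^{-1}(u-\bar D)$ over $u\in K$.

**Step $l$.** From a new batch $D_1,\dots,D_n$, compute $s=(s_1,s_2)$, where

$$s_1=\xi_{l-1}+\sum_iD_i,\qquad s_2=\xi_{l-1}\xi_{l-1}^\top+\sum_iD_iD_i^\top .$$

Put

$$\bar s=\frac{s_1}{n+1},\quad T=s_2-(n+1)\bar s\bar s^\top,\quad H=\frac{n+1}{n}T^{-1},\quad q_s(u)=(u-\bar s)^\top H(u-\bar s).$$

Draw $\xi_l$ from the distribution $P_s$ on $K$ with density proportional to $\{1-q_s(u)\}_+^\alpha$.

Normalized on $\mathbb R^d$, this function is the unbiased estimator of the normal density of Ghurye and Olkin (1969). Redrawing data given a sufficient statistic is also used by Axelrod et al. (2022). The iteration is analogous to the proximal sampler (Lee et al., 2021; Chen et al., 2022), which adds artificial noise and requires the target density. Here the data supply the noise, and the unknown density cancels.

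To see the cancellation, note that the procedure is affinely equivariant. We may therefore assume in the analysis that $D\sim N(0,I)$. Then $P$ is 1-strongly log-concave, and its mode $u^*$ satisfies $|u^*|^2\le m$.

Given $\xi_{l-1}=u$, the new batch has mean $(s_1-u)/n$ and centered sum of squares

$$S=T-\frac{n+1}{n}(u-\bar s)(u-\bar s)^\top .\tag{9}$$

These two statistics are independent. The first is $N(0,I/n)$, and the second is Wishart with $n-1$ degrees of freedom. Their joint density is proportional to $(\det S)^\alpha\exp\{-(\mathrm{tr}\,s_2-|u|^2)/2\}$. The change of variables to $s$ has constant Jacobian, and $\det S=\{1-q_s(u)\}\det T$. Hence $s$ has density

$$f_u(s)=f_\circ(s)\,e^{|u|^2/2}\{1-q_s(u)\}_+^\alpha,\tag{10}$$

where $f_\circ$ does not involve $u$. The exponential factor cancels the density of $P$. Thus $P_s$ is the conditional law of $u$ given $s$ under $P(du)f_u(s)\,ds$, and the chain is a Gibbs sampler with stationary law $P$.

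#### 3.2.2 A MODIFIED CHAIN

The support of $f_u$ depends on $u$. For the analysis only, we remove this dependence by a cutoff. Put $\rho=20\sqrt M$ and $\delta=e^{-50M}$, and define

$$G=\{s:|s_1|\le n/4,\ \|s_2-nI\|\le n/4\},\qquad\Gamma(s)=\{1-\mathrm{dist}(s,G)^2\}_+^2 .$$

The distance is Euclidean, with the Frobenius norm on matrices. Since $G$ is convex, $\nabla\Gamma$ is bounded and Lipschitz with absolute constants. Where $\Gamma(s)>0$, we have $\frac n2I\preceq T\preceq\frac{3n}2I$ and

$$|\bar s|\le\frac13,\qquad\frac2{3n}I\preceq H\preceq\frac3nI,\qquad q_s(u)\le\frac CA\quad\text{for }|u|\le\rho.\tag{11}$$

Let $J(u)=\int\Gamma f_u$, which is the expectation of $\Gamma(u+\sum D_i,\ uu^\top+\sum D_iD_i^\top)$. By (F2) and (F4), except with probability $Ce^{-cn}$,

$$\Big|\sum D_i\Big|\le n/8,\qquad\Big\|\sum D_iD_i^\top-nI\Big\|\le n/8 .$$

On this event, the integrand equals $1$ throughout the ball $|u|\le\rho$. In every case, its gradient in $u$ on the ball is bounded by $C\rho$ and is $C\rho^2$-Lipschitz. Consequently, on the ball,

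$$1-J\le Ce^{-cn}\le\delta,\qquad\mathrm{Lip}(\nabla\log J)\le C\rho^2e^{-cn}\le C/A.\tag{12}$$

Next let $\Psi_s=-\alpha\log(1-q_s)$. Differentiating twice and using $H(u-\bar s)(u-\bar s)^\top H\preceq q_s(u)H$ gives

$$2\alpha H\preceq\nabla^2\Psi_s\preceq2\alpha\frac{1+q_s}{(1-q_s)^2}H.\tag{13}$$

Suppose that $\Gamma(s)>0$. Since $2\alpha\ge3n/4$, the law $P_s$ is $\frac12$-strongly log-concave. Its mode $u_s$ satisfies $q_s(u_s)\le q_s(u^*)$, so (11) gives $|u_s|\le4\sqrt M$. By (F2), both $P_s$ and $P$ put mass at most $\delta$ outside the ball.

The *modified chain* is the Gibbs sampler for the joint law proportional to

$$1\{|u|\le\rho\}\,\Gamma(s)f_u(s)\,P(du)\,ds .$$

From $u$, it draws $s$ from $\tilde f_u=\Gamma f_u/J(u)$, and then draws from $P_s$ restricted to the ball. Denote its kernel by $\mathcal K$. From any point of $K$ in the ball, one step of the two chains can be coupled except with probability $2\delta$.

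The kernel $\mathcal K$ is reversible with respect to $\tilde P(du)\propto1\{|u|\le\rho\}J(u)P(du)$. By (12), $\tilde P$ is $\frac12$-strongly log-concave, and

$$d\tilde P/dP\le(1-\delta)^{-2}\le1+3\delta.\tag{14}$$

#### 3.2.3 CONTRACTION

Fix $u$ in the interior of the ball. By (10), for $|v|\le\rho$,

$$\mathrm{KL}(\tilde f_u\|\tilde f_v)=\text{constant}-\frac{|v|^2}{2}+\int\Psi_s(v)\tilde f_u(s)\,ds+\log J(v).\tag{15}$$

The Hessians of the second and third terms nearly cancel. Indeed, (9) gives $T^{-1}\preceq S^{-1}$, and the mean of the inverse Wishart matrix is

$$ES^{-1}=\frac{I}{n-d-2}=\frac I{2\alpha}.$$

Together with (11), (12) and (13), this yields

$$\int\nabla^2\Psi_s(v)\tilde f_u(s)\,ds\preceq\Big(1+\frac CA\Big)\frac{n+1}{nJ(u)}\,2\alpha\,ES^{-1}\preceq\Big(1+\frac CA\Big)I .$$

By (12), the function (15) therefore becomes concave after subtracting $(C/A)|v|^2$. It is differentiable and nonnegative, and it vanishes at $v=u$, so its gradient vanishes there. Fixing $A$ large enough, we obtain

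$$\mathrm{KL}(\tilde f_u\|\tilde f_v)\le|u-v|^2/8 .\tag{16}$$

By continuity, this also holds for $u$ on the boundary.

Let $\nu$ be any law on the part of $K$ in the ball. Integrate (16) over an optimal coupling of $\nu$ and $\tilde P$. Joint convexity of relative entropy, the data processing inequality and (F3) give

$$\mathrm{KL}(\nu\mathcal K\|\tilde P)\le\tfrac18W_2^2(\nu,\tilde P)\le\tfrac12\mathrm{KL}(\nu\|\tilde P).\tag{17}$$

We now bound the initial distance. Except with probability $\delta$, the first batch satisfies $|\bar D|\le1$ and $\frac12I\preceq\hat\Sigma\preceq2I$. On this event $|\xi_0-\bar D|\le2|u^*-\bar D|$, so $\xi_0$ lies in the ball. Start the modified chain at $\xi_0$ on this event, and at $u^*$ otherwise.

Put $e=\xi_0-u^*$. The optimality of $\xi_0$ and $u^*$ gives $e^\top\hat\Sigma^{-1}(\xi_0-\bar D)\le0$ and $e^\top u^*\ge0$. Hence

$$e^\top\hat\Sigma^{-1}e\le e^\top\hat\Sigma^{-1}\{(\hat\Sigma-I)u^*+\bar D\}.$$

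On the event, it follows that $|e|\le2|(\hat\Sigma-I)u^*+\bar D|$. Moreover,

$$E|(\hat\Sigma-I)u^*+\bar D|^2=\frac{(d+1)|u^*|^2}{n-1}+\frac dn\le\frac d4 .$$

By (F2) and (14), $E_{\tilde P}|u-u^*|^2\le2d$. So the initial law $\nu_0$ satisfies $W_2^2(\nu_0,\tilde P)\le6d$. Iterating (17) and applying Pinsker's inequality gives

$$\mathrm{TV}(\nu_0\mathcal K^l,\tilde P)\le\sqrt{d\,2^{-l}}\qquad(l\ge1).$$

For the actual chain, the coupling and (14) then give

$$\mathrm{TV}(\text{law of }\xi_l,\ P)\le\sqrt{d\,2^{-l}}+(2l+4)\delta.\tag{18}$$

At $l_0=\lceil\log_2(10^4d)\rceil$, this is at most $0.02$.

#### 3.2.4 ESTIMATION OF THE MOMENTS

Let $f$ be bounded with $\tilde P$-mean zero. Apply (17) to $\nu=(1+tf)\tilde P$ and let $t\to0$. Reversibility gives $\|\mathcal Kf\|^2\le\frac12\|f\|^2$ in $L^2(\tilde P)$, and this extends to all square integrable $f$ of mean zero. Summing autocovariances, an average of $f$ over $L$ stationary steps has variance at most $6\,\mathrm{var}_{\tilde P}(f)/L$.

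Let $V$ consist of $j$ linearly independent linear functions of $D$. Write $\mu_{v\cdot[r]}$ and $\Sigma_{vv\cdot[r]}$ for its mean and covariance matrix under $P$. We estimate them by the empirical mean $\hat\mu_v$ and covariance matrix $\hat\Sigma_v$, with divisor $L$, of $V$ at $\xi_{l_0+1},\dots,\xi_{l_0+L}$. We take $M=m+d+\log L$.

For the analysis, standardize $V$ under $P$. Let $f$ be a coordinate of $V$ or a product of two coordinates. By (F1), $E_Pf^2\le C$. By (14), $\tilde P$ has chi-square divergence at most $3\delta$ from $P$. Therefore

$$|E_{\tilde P}f-E_Pf|\le C\sqrt\delta,\qquad\mathrm{var}_{\tilde P}(f)\le C.$$

Since $\delta\le1/L$, the squared errors of all these stationary averages have total expectation at most $Cj^2/L$.

Take $L=\lceil Cj^2/\varepsilon^2\rceil$ with $C$ large. With probability at least $0.9$, the errors in the mean vector and in the second moment matrix both have norm at most $\varepsilon/2$. The error in the covariance matrix then has norm at most $\varepsilon$. Passing from the stationary modified chain to the actual chain costs probability at most $0.01+(2l_0+2L+1)\delta\le0.02$. The number of units used is $n(1+l_0+L)$. We have proved the following.

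**THEOREM 2**

Let $D$ be a nondegenerate $d$-dimensional normal vector with unknown mean and covariance matrix, which includes $R$. Let $B$ be a nonempty closed convex set whose remoteness is at most a given number $m$.

1. From $C(m+d)\log(2d)$ units, the pooling chain produces a vector whose law, averaged over the data, is within total variation $0.02$ of the law of $D$ given $R\in B$.

2. Let $V$ consist of $j$ linearly independent linear functions of $D$, and let $0<\varepsilon\le1/2$. From
$$C\{m+d+\log(1/\varepsilon)\}(\log d+j^2\varepsilon^{-2})$$
units, the chain gives estimates such that, with probability at least $2/3$, every $\beta\in\mathbb R^j$ satisfies
$$|\beta^\top(\hat\mu_v-\mu_{v\cdot[r]})|\le\varepsilon(\beta^\top\Sigma_{vv\cdot[r]}\beta)^{1/2},\qquad|\beta^\top(\hat\Sigma_v-\Sigma_{vv\cdot[r]})\beta|\le\varepsilon\,\beta^\top\Sigma_{vv\cdot[r]}\beta.\quad\square$$

### 3.3 THE PLUG-IN ESTIMATOR

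The plug-in estimator fits an unrestricted normal distribution by maximum likelihood. It calculates the truncated moments of the fit exactly, and substitutes them into the formulas of Cai and Kuroki (2005). We show that it can need many more units than the pooling chain.

Let $m\ge k$ and $N\ge m\log^2k$. Let $p=\lfloor c_0k\rfloor$, where $c_0$ is a small constant chosen at the end. All limits are taken as $k\to\infty$, uniformly in $m$ and $N$.

Let $Z,U_1,\dots,U_p,X$ and $\epsilon_y$ be independent standard normal variables, and let $Y=X+p^{-1/2}\sum_iU_i+\epsilon_y$. Observe $Z=\sqrt m$ and $U_i\ge0$ for all $i$, and take the plan $X=0$. The remoteness is $m$, and

$$\mu_{y^*}=\sqrt p\,h(0),\qquad\sigma_{y^*y^*}\le2.$$

Under the fit, $U$ given $Z=\sqrt m$ has a law $N(\hat\theta,\hat\Omega^{-1})$. Given the sampled values of $Z$, the $\hat\theta_i$ are independent $N(0,t)$ variables, with $t=(1+o_P(1))m/N$. The matrix $N\hat\Omega^{-1}$ is standard Wishart with $N-2$ degrees of freedom, and is independent of $(t,\hat\theta)$. Put $\Xi=\hat\Omega-I$. By the normal tail bound and (F4), with probability tending to one,

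$$\max_i|\hat\theta_i|\le1,\qquad\|\Xi\|\le C\sqrt{p/N}.$$

Let $\nu$ and $\nu_1$ be $N(\hat\theta,\hat\Omega^{-1})$ and $N(\hat\theta,I)$ conditioned on the nonnegative orthant, and write $v=u-\hat\theta$. Then $E_{\nu_1}|v|^2\le Cp$. Since $\nu$ is $\frac12$-strongly log-concave, (F3) gives

$$W_2^2(\nu_1,\nu)\le4E_{\nu_1}|\Xi v|^2\le Cp\|\Xi\|^2.\tag{19}$$

The plug-in estimate $\hat\mu$ equals $p^{-1/2}\sum_iE_\nu u_i$ plus the least squares fitted value of $\epsilon_y$ at $(Z,U)=(\sqrt m,E_\nu u)$. By (19), $|E_\nu u|^2\le Cp$. Given the regressors, that fitted value is therefore centered normal with variance $O_P(m/N)$, and so it is $o_P(1)$.

We compare $\nu$ with $\nu_1$ by the method of Stein (1986). The function $\mathcal M(x)=\int_0^\infty e^{-xr-r^2/2}dr$ is decreasing and convex. It satisfies $\mathcal M'(x)=x\mathcal M(x)-1$ and $\mathcal M(-x)=1/\lambda(x)$. Define

$$g_i(u_i)=1-\lambda(\hat\theta_i)\mathcal M(v_i),\qquad g=(g_1,\dots,g_p)^\top .$$

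Then, for $u_i\ge0$,

$$g_i(0)=0,\qquad0\le g_i\le1,\qquad0\le g_i'\le h(\hat\theta_i)\le2,\qquad v_ig_i-g_i'=u_i-h(\hat\theta_i).$$

Integration by parts gives $E_\nu g_i'=E_\nu\{g_i(\hat\Omega v)_i\}$. Hence

$$\sum_i\{E_\nu u_i-h(\hat\theta_i)\}=-E_\nu(g^\top\Xi v).\tag{20}$$

By (19), replacing $\nu$ by $\nu_1$ on the right side changes it by at most

$$C\|\Xi\|\sqrt p\,W_2(\nu_1,\nu)\le Cp^2/N.$$

For a fixed unit vector $x$, the variable $x^\top\hat\Omega x$ is distributed as $N/\chi^2_{N-p-1}$. By polarization, $x^\top\Xi y$ has mean at most $C|x||y|p/N$ in absolute value, and standard deviation at most $C|x||y|/\sqrt N$. Now $\nu_1$ and $g$ depend only on $\hat\theta$, and $E_{\nu_1}(|g||v|)\le Cp$. So the absolute value of (20) is at most $Cp^2/N+O_P(p/\sqrt N)$.

Finally, $h$ is smooth and 1-Lipschitz, with $h''(0)=\sqrt{2/\pi}\,(4/\pi-1)>0.21$. Given $t$, the sum $p^{-1/2}\sum_i\{h(\hat\theta_i)-h(0)\}$ therefore has variance at most $t$ and mean $\{h''(0)/2+o(1)\}t\sqrt p$ as $t\to0$. Combining these estimates,

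$$\hat\mu-\mu_{y^*}\ge(0.1\,m-Cp)\frac{\sqrt p}{N}-o_P(1).$$

Here $C$ does not depend on $c_0$. For small $c_0$, the right side is at least $c\,m\sqrt k/N-o_P(1)$. We have proved the following.

**THEOREM 3**

There are absolute constants $c>0$ and $k_0$ such that, for all $k\ge k_0$ and $m\ge k$, some model, plan and box of at most $k$ intervals with remoteness $m$ have the following property. Whenever $m\log^2k\le N\le c\,m\sqrt k$, the plug-in estimate of $\mu_{y^*}$ errs by more than $\sqrt{\sigma_{y^*y^*}}$ with probability at least $0.9$. □

### 3.4 PROPERTIES

The theorems have the following consequences.

**(I)** By (1), $Y^*$ can be calculated for every sampled unit when $\tau_{yx}$ is known. Apply Theorem 2 with $j=1$ and $D=(R,Y^*)$, or with $D=R$ if $Y^*$ is an affine function of $R$. Together with Theorem 1, this gives the main result. For $k\ge k_0$, $m\ge0$ and $e^{-(k+m)}\le\varepsilon\le1/2$,

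$$c\,(k+m)(\log k+\varepsilon^{-2})\le N(k,m,\varepsilon)\le C\,(k+m)(\log k+\varepsilon^{-2}).\tag{21}$$

The probability of the box does not appear in (21).

**(II)** For point observations $R=r$, regress $Y^*$ on $R$. The fitted value at $r$ has mean squared error at most

$$\sigma_{y^*y^*}\Big\{\frac1N+\frac{m+k/N}{N-k-2}\Big\},$$

and the residual sum of squares is distributed as $\sigma_{y^*y^*}\chi^2_{N-k-1}$. So $C\{k+(1+m)\varepsilon^{-2}\}$ units suffice. At fixed accuracy, interval observations thus cost a factor of order at least $\log k$ more.

**(III)** Take $V=(Y,X,W)$ in Theorem 2, and let $D$ list the distinct variables in $R$ and $V$. The chain does not use $\tau_{yx}$, and (2) holds simultaneously for all $\tau_{yx}$, $x_0$ and $a$. In particular, suppose that $\tau_{yx}$ is known and $a$ is chosen to minimize the estimated variance. With probability at least $2/3$, the true variance is then at most $(1+\varepsilon)/(1-\varepsilon)$ times that of the optimal plan of Cai and Kuroki (2005).

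**(IV)** Theorem 2 does not extend to the disjunctive knowledge of Kuroki (2017), even for one variable. Let $Y^*=Z+\epsilon_y$, where $Z$ is centered normal with precision either $1$ or $1+20/m$, and $m$ is large. Observe $Z\in[0,r_0]\cup[\sqrt m,\infty)$, where $r_0$ gives the second interval odds of $99$ at precision $1$.

Since $e^{x^2/2}\{1-\Phi(x)\}$ is decreasing, the odds at the other precision are at most $99e^{-10}<1/99$. The two counterfactual means differ by at least $0.98\sqrt m-C$, and the standard deviations are at most $0.1\sqrt m+C$. The relative entropy per unit is $O(m^{-2})$. Hence (2) with $\varepsilon=1/2$ needs at least $cm^2$ units, although each interval alone needs only $O(m)$.

## 4 DISCUSSION

The counterfactual formulas for point and interval observations have the same algebraic form, but they require different amounts of data. For Gaussian models with a known total effect, (21) gives the worst-case requirement for intervals up to a constant factor. The lower bound persists when the diagram is known, and a fortiori when the total effect must also be estimated. The upper bound does not include the cost of estimating the total effect. By (1), using an estimate $\hat\tau_{yx}$ changes the response by $(\hat\tau_{yx}-\tau_{yx})(x_0+aW-X)$.

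Several questions remain. First, our constants are large, and we have not analyzed the running time of the draws from the log-concave laws $P_s$. Second, we do not claim that the factor $j^2$ in Theorem 2 is optimal, which matters for plans with many covariates. Third, Theorem 3 is only a lower bound for the plug-in estimator, and we have not shown that order $m\sqrt k$ units suffice for it.
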